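\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}

\title{Learning Gaussian Graphical Models from a Glauber Trajectory\\ Without Normalization or Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a Gaussian graphical model with $n$ variables, maximum degree $d$ and minimum edge strength $\alpha$ from one run of Glauber dynamics. Shen, Wu, Majid and Moitra proved that a polynomial-time algorithm can recover the graph from a trajectory of length $O(d^3\log(n/\delta)/\alpha^5)$, whatever the starting point and the mixing time. We give a short, self-contained proof of this theorem and of its parameter-learning version.

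We keep their ratio statistic, but take its median on the raw data, and two observations replace most of the analysis. First, a ratio with a small denominator need not be discarded, because its error is symmetric and no more spread out than a Cauchy variable. Second, the coordinates need not be normalized, because the unknown scales cancel when the medians for $(i,j)$ and $(j,i)$ are multiplied. One Chernoff bound then finishes the proof.
\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{Gaussian graphical model} (GGM) is a distribution $\mathcal N(0,\Theta^{-1})$ on $\mathbb R^n$, viewed together with the graph of nonzero off-diagonal entries of its \emph{precision matrix} $\Theta$. The graph records which coordinates matter for predicting a given one. Namely, put
\[
b_{ij}:=-\frac{\Theta_{ij}}{\Theta_{ii}},\qquad
\sigma_i:=\Theta_{ii}^{-1/2},\qquad
N(i):=\{j\ne i:\Theta_{ij}\ne0\}.
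\]
Given the other coordinates, $X_i$ is then Gaussian with mean $\sum_{j\in N(i)}b_{ij}X_j$ and variance $\sigma_i^2$.

Glauber dynamics resamples one coordinate at a time from this conditional law. It can mix arbitrarily slowly, even when the graph is a single edge. Shen, Wu, Majid and Moitra \cite{SWMM26} showed that a sparse graph can nevertheless be learned efficiently from one short trajectory. Their proof estimates the diagonal of $\Theta$, rescales the trajectory, computes ratios of increments in short windows, discards the ratios with small denominators, and feeds the rest to a robust estimator designed for Gaussian tails. We ask how much of this is needed:
\begin{quote}
\emph{Do the raw ratios, with no rescaling and nothing discarded, already reveal the graph?}
\end{quote}
They do, and they are considerably easier to analyze.

\subsection{Results}

Our setting is exactly that of \cite{SWMM26}.

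\begin{definition}[$(\alpha,d)$-sparse GGM]
Let $0<\alpha<1$ and $d\ge1$. A GGM with positive definite precision matrix $\Theta$ is \emph{$(\alpha,d)$-sparse} if $|N(i)|\le d$ for all $i$, and the partial correlation
\begin{equation}\label{eq:rho}
\rho_{ij}:=-\frac{\Theta_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}}
=\frac{\sigma_j}{\sigma_i}\,b_{ij}=\frac{\sigma_i}{\sigma_j}\,b_{ji}
\end{equation}
satisfies $|\rho_{ij}|\ge\alpha$ whenever $j\in N(i)$.
\end{definition}

\begin{definition}[Glauber trajectory]
Start from any $X\in\mathbb R^n$, possibly random, and give every coordinate a Poisson clock of rate $1$. When the clock of $i$ rings, perform the \emph{update}
\begin{equation}\label{eq:update}
X_i\leftarrow\sum_{k\in N(i)}b_{ik}X_k+\sigma_i\xi,
\end{equation}
with a new \emph{noise} $\xi\sim\mathcal N(0,1)$. The starting point, the clocks and the noises are all independent. A \emph{trajectory of length $T$} is the path of $X$ over $[0,T]$.
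\end{definition}

An update almost surely changes its coordinate, so the trajectory shows which clock rings when. The algorithm is given $\alpha$ and $d$. We prove the two main theorems of \cite{SWMM26} in the following form.

\begin{theorem}[Main Theorem (Structure learning)]\label{thm:structure}
Let $0<\delta<1$. With probability at least $1-\delta$, a polynomial-time algorithm finds the graph of an $(\alpha,d)$-sparse GGM from one trajectory of length
\[
T\ge 2\cdot10^{8}\cdot\frac{d^3\log(2n/\delta)}{\alpha^5}.
\]
\end{theorem}

\begin{theorem}[Main Theorem (Parameter learning)]\label{thm:parameter}
Let $0<\delta,\varepsilon<1$. With probability at least $1-\delta$, a polynomial-time algorithm finds a matrix $\widehat\Theta$ with $|\widehat\Theta_{ij}-\Theta_{ij}|\le\varepsilon|\Theta_{ij}|$ for all $i,j$, from one trajectory of an $(\alpha,d)$-sparse GGM of length
\[
T\ge 2\cdot10^{10}\cdot\frac{d^3\log(2n/\delta)}{\alpha^5\varepsilon^5}.
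\]
\end{theorem}

Neither theorem restricts the spectrum of $\Theta$, its diagonal, or the starting point. Our contribution is the proof, which is contained in Sections~\ref{sec:prelim} and~\ref{sec:main} and uses no result from the literature. It also lowers the constants, which in \cite{SWMM26} are $256\cdot257^5\approx3\cdot10^{14}$ for both theorems. In addition, Corollary~\ref{cor:accuracy} shows that a second pass reduces the dependence on $\varepsilon$ from $\varepsilon^{-5}$ to $\varepsilon^{-2}$. The mixing-based algorithm and the lower bound of \cite{SWMM26} are separate results, which we do not revisit.

\subsection{Related work}

\paragraph{The original proof.}
The closest work is \cite{SWMM26}, and we take several ideas from it: the update pattern ``$iiji$'' and the reason for its extra $i$, the two statistics we compute, windows of length proportional to $\alpha/d$, and the use of medians and martingales to withstand updates of unknown neighbors. What is new here is that the ratio needs neither normalization nor truncation, so that the entire analysis takes place on one fixed grid of windows. Table~\ref{tab:comparison} lists the steps that this removes.

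\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}XX@{}}
\toprule
\textbf{Step in \cite{SWMM26}} & \textbf{In this paper}\\
\midrule
Estimate the diagonal on a separate segment, rescale, and track the rescaling errors (Sections 4 and 5.1)
& Removed: the scales cancel in a product\\
Condition on a large denominator, and bound its effect on the corruption rate (Sections 5.1 and 5.2)
& Removed: every ratio is kept\\
Count the accepted windows, and pass to a filtration at their random times (Section 5.2)
& Removed: unused windows contribute zero to a sum\\
Analyze a robust variance estimator and a robust mean estimator (Appendix A)
& One Chernoff bound, Lemma~\ref{lem:median}\\
\bottomrule
\end{tabularx}
\caption{The two proofs of the main theorems.}\label{tab:comparison}
\end{table}

\paragraph{Other algorithms for Glauber trajectories.}
Testing an edge through short windows of updates goes back to Bresler, Gamarnik and Shah \cite{BGS18}, for Ising models. Tirukkonda, Rayas and Dasarathy \cite{TRD} began the study of the Gaussian case. The revised version of their paper averages products of increments over $iiji$ windows, under a Dobrushin-type condition. As in that paper, we need only the neighbors of $i$ to stay still, and not those of $j$.

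More recently, Tirukkonda and Dasarathy \cite{TD26} obtained trajectory length $\widetilde O(d^4/\alpha^2)$ with no mixing or conditioning assumption. They too avoid truncation, by means of a scale-invariant residual sum of squares, which they control with self-normalized martingale bounds and a peeling argument. Their algorithm searches over candidate neighborhoods of size $d$. It is therefore not polynomial-time when $d$ grows, and does not give Theorem~\ref{thm:structure}.

\paragraph{Ideas from independent samples.}
Thresholding the product of the two regression coefficients of a pair is the final step of the SLICE algorithm of Misra, Vuffray and Lokhov \cite{MVL20}. Estimating a slope by a median of ratios is the classical method of Theil \cite{The50} and Sen \cite{Sen68}. The tools in Section~\ref{sec:prelim} are standard, and we prove them for completeness.

\section{Technical Overview}

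\paragraph{The ``$iiji$'' ratio.}
Suppose that $i,i,j,i$ update in this order while the other neighbors of $i$ stay still. Let $u_1,u_2,u_3$ be the values given to $X_i$, and let $\Delta$ be the jump of $X_j$. Then $u_3-u_1$ equals $b_{ij}\Delta$ plus Gaussian noise. This noise is independent of $\Delta$, because $u_1$ is overwritten before any coordinate reads it. So $(u_3-u_1)/\Delta$ is symmetric about $b_{ij}$.

\paragraph{Small denominators are harmless.}
This ratio has no mean, but a median only needs some probability mass close to the center. The jump $\Delta$ contains a fresh Gaussian noise, and the history of the chain merely shifts it. A shift makes $|\Delta|$ stochastically larger, which helps. The worst case is thus a ratio of two centered Gaussians, that is, a Cauchy variable. This is also why the starting point plays no role.

\paragraph{One sum of votes.}
Since we discard no ratios, the clocks alone decide which windows are used. To compare the median with a threshold, let each used window vote $\pm1$ and every other window vote $0$. A single exponential moment of the total accounts for the number of used windows, their dependence, and those spoiled by a neighbor.

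\paragraph{The scales cancel.}
The median estimates $b_{ij}$ in the unknown unit $\sigma_i/\sigma_j$, and the median for the reversed pair estimates $b_{ji}$ in the reciprocal unit. Their product estimates $\rho_{ij}^2$, which is either $0$ or at least $\alpha^2$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Windows and patterns}

Given $\tau>0$, cut the trajectory into the \emph{windows} $((w-1)\tau,w\tau]$, for $1\le w\le M:=\lfloor T/\tau\rfloor$. Let $\F_w$ be generated by the starting point and by the rings and noises up to time $w\tau$.

\begin{definition}[Marked and clean windows]
Fix $i\ne j$. A window is \emph{marked} for $(i,j)$ if the updates of $i$ and $j$ in it, read in order, are exactly $i,i,j,i$. It is \emph{clean} if no vertex of $N(i)\setminus\{j\}$ updates in it.
\end{definition}

\begin{fact}\label{fact:clocks}
Given $\F_{w-1}$, window $w$ is marked with probability $e^{-2\tau}\tau^4/24$. Independently of this, it is clean with probability $e^{-\tau|N(i)\setminus\{j\}|}\ge1-d\tau$.
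\end{fact}
\begin{proof}
The clocks of $i$ and $j$ ring four times in total with probability $e^{-2\tau}(2\tau)^4/24$, and the $2^4$ possible words are equally likely. Cleanliness says that at most $d$ other clocks are silent. The rings in window $w$ are independent of $\F_{w-1}$.
\end{proof}

\subsection{Concentration of medians}

The \emph{median} of a list of $m\ge1$ numbers is its $\lceil m/2\rceil$th smallest entry.

\begin{lemma}[Median of dependent samples]\label{lem:median}
Let $\gamma,p>0$ and $0<\lambda\le1/2$. For $1\le w\le M$, let $A_w\in\F_w$, and let $W_w$ be an $\F_w$-measurable random variable defined on $A_w$. Suppose that, for both signs,
\[
\PP[A_w\mid\F_{w-1}]=p
\qquad\text{and}\qquad
\PP[A_w,\ \pm W_w\ge\gamma\mid\F_{w-1}]\le\left(\tfrac12-\lambda\right)p.
\]
Then with probability at least $1-2e^{-Mp\lambda^2}$, the list $(W_w:A_w\text{ occurs})$ is nonempty and its median lies in $(-\gamma,\gamma)$.
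\end{lemma}
\begin{proof}
On $A_w$, set $V_w=1$ if $W_w\ge\gamma$ and $V_w=-1$ otherwise. Off $A_w$, set $V_w=0$. Given $\F_{w-1}$, the variable $V_w$ has mean at most $-2\lambda p$ and second moment $p$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\EE[e^{\lambda V_w}\mid\F_{w-1}]\le1-2\lambda^2p+\lambda^2p\le e^{-p\lambda^2}.
\]
Markov's inequality and the tower rule give $\PP[\sum_wV_w\ge0]\le e^{-Mp\lambda^2}$. If the sum is negative, then the list is nonempty and more than half of its entries are below $\gamma$, so its median is too. The same argument applies on the other side.
\end{proof}

\section{Main Algorithm}\label{sec:main}

We assume $n\ge2$; if $n=1$, simulate a second, independent coordinate. In a window marked for $(i,j)$, let $u_1,u_2,u_3$ be the successive values given to $X_i$, and let $\Delta$ be the new value of $X_j$ minus its old value. Define
\[
R:=\frac{u_3-u_1}{\Delta}
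\qquad\text{and}\qquad
S:=\frac{|u_2-u_1|}{\sqrt2\,q},
\]
where $q=0.674\ldots$ is the median of $|Z|$ for $Z\sim\mathcal N(0,1)$. Almost surely $\Delta\ne0$ and $S\ne0$. The statistic $S$ is needed only for parameter learning.

\begin{algorithm}[ht]
\caption{$(\widehat E,\widehat\Theta)=\text{MedianOfRatios}(d,\alpha,\gamma)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Cut the trajectory into windows of length $\tau=\gamma/(10d)$.
\STATE For each ordered pair $i\ne j$, let $\widehat b_{ij}$ and $\widehat\sigma_{ij}$ be the medians of $R$ and $S$ over the windows marked for $(i,j)$. Fail if there are none.
\STATE Output the edge set $\widehat E=\{\{i,j\}:\widehat b_{ij}\widehat b_{ji}>\alpha^2/4\}$.
\STATE Output $\widehat\Theta_{ii}=\widehat\sigma_{ik}^{-2}$, where $k$ is the least index other than $i$. For $j\ne i$, output $\widehat\Theta_{ij}=-\widehat b_{ij}\widehat\Theta_{ii}$ if $\{i,j\}\in\widehat E$, and $\widehat\Theta_{ij}=0$ otherwise.
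\end{algorithmic}
\end{algorithm}

Each pair costs one scan of its updates and two medians, so the running time is polynomial. Both theorems will follow from a guarantee for one pair.

\begin{lemma}\label{lem:pair}
Let $0<\gamma\le1/2$ and $T\ge6\cdot10^6\,d^3\log(2n/\delta)/\gamma^5$. For fixed $i\ne j$, with probability at least $1-\delta/n^2$ the two medians exist and satisfy
\begin{equation}\label{eq:pair}
\left|\frac{\sigma_j}{\sigma_i}\,\widehat b_{ij}-\rho_{ij}\right|<\gamma
\qquad\text{and}\qquad
\left|\frac{\widehat\sigma_{ij}}{\sigma_i}-1\right|<\gamma.
\end{equation}
\end{lemma}

Section~\ref{ss:window} studies a single window, and Section~\ref{ss:estimator} deduces Lemma~\ref{lem:pair} and the theorems.

\subsection{The statistics in one window}\label{ss:window}

In a window marked for $(i,j)$, write the errors of the two statistics as
\[
W:=\frac{\sigma_j}{\sigma_i}R-\rho_{ij}=\frac{\sigma_j}{\sigma_i}(R-b_{ij})
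\qquad\text{and}\qquad
W':=\frac S{\sigma_i}-1.
\]

\begin{lemma}\label{lem:window}
Let $0<\gamma\le1/2$ and $\tau>0$. Condition on $\F_{w-1}$ and on all the rings in window $w$, and suppose that this window is marked and clean. Then each of the four events $\pm W\ge\gamma$ and $\pm W'\ge\gamma$ has probability at most $\frac12-\frac\gamma5$.
\end{lemma}
\begin{proof}
Under this conditioning, the noises in the window are independent standard Gaussians. Let $\xi_1,\xi_2,\xi_3$ be those of the $i$-updates, and $\zeta$ that of the $j$-update. Let $\mu$ be the value of $\sum_{k\in N(i)}b_{ik}X_k$ at the start of the window. As the window is clean, this sum changes only at the $j$-update, by $b_{ij}\Delta$. So \eqref{eq:update} gives
\begin{equation}\label{eq:values}
u_1=\mu+\sigma_i\xi_1,\qquad
u_2=\mu+\sigma_i\xi_2,\qquad
u_3=\mu+b_{ij}\Delta+\sigma_i\xi_3.
\end{equation}

\emph{The ratio.} We have $\Delta=\sigma_j(a+\zeta)$, where $a$ is a function of the state just before the $j$-update. That state precedes $\zeta$ and $\xi_3$. It does not depend on $\xi_1$ either: only neighbors of $i$ read $X_i$, and none of them updates before $u_2$ replaces $u_1$. Hence $a$, $\zeta$ and $Z:=(\xi_3-\xi_1)/\sqrt2\sim\mathcal N(0,1)$ are independent, and by \eqref{eq:values},
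\[
W=\frac{\sqrt2\,Z}{a+\zeta}.
\]
In particular $W$ is symmetric. Among intervals of a given length, the one centered at $0$ has the largest standard Gaussian measure. Applying this to $\zeta$, with $a$ and $Z$ fixed, we get
\[
\PP[\pm W\ge\gamma]
=\frac12\,\PP\!\left[|a+\zeta|\le\frac{\sqrt2\,|Z|}\gamma\right]
\le\frac12\,\PP\!\left[|\zeta|\le\frac{\sqrt2\,|Z|}\gamma\right]
=\frac12-\frac1\pi\arctan\frac\gamma{\sqrt2}.
\]
The last equality holds because the direction of $(\zeta,Z)$ is uniform. Finally, $\frac1\pi\arctan(\gamma/\sqrt2)\ge\gamma/5$ holds at $\gamma=0$ and at $\gamma=1/2$, and so in between by concavity.

\emph{The scale.} By \eqref{eq:values}, $W'=|Z'|/q-1$ with $Z':=(\xi_2-\xi_1)/\sqrt2\sim\mathcal N(0,1)$. The variable $|Z'|$ has median $q$, and its density exceeds $0.4$ on $[0,3q/2]$. It therefore lies in each of $(q-q\gamma,q)$ and $(q,q+q\gamma)$ with probability at least $0.4\,q\gamma\ge\gamma/5$, as required.
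\end{proof}

\subsection{From windows to the graph}\label{ss:estimator}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $A_w$ be the event that window $w$ is marked, and let $W_w,W'_w$ be its errors. By Fact~\ref{fact:clocks}, $\PP[A_w\mid\F_{w-1}]=p:=e^{-2\tau}\tau^4/24$. We use Lemma~\ref{lem:window} if the window is clean, and the trivial bound if it is not:
\[
\PP[A_w,\ \pm W_w\ge\gamma\mid\F_{w-1}]
\le p\left(\frac12-\frac\gamma5\right)+p\,d\tau
=p\left(\frac12-\frac\gamma{10}\right).
\]
The same holds for $W'_w$. Medians commute with increasing affine maps, so \eqref{eq:pair} says that the medians of $W$ and $W'$ lie in $(-\gamma,\gamma)$. By Lemma~\ref{lem:median} with $\lambda=\gamma/10$, the failure probability is at most $4e^{-Mp\gamma^2/100}$. Since $\tau\le1/20$ and $T\ge1$, we have $p\ge\tau^4/27$ and $M\ge0.9\,T/\tau$. Thus
\[
\frac{Mp\gamma^2}{100}\ge\frac{T\tau^3\gamma^2}{3000}
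=\frac{T\gamma^5}{3\cdot10^6\,d^3}
\ge2\log\frac{2n}\delta\ge\log\frac{4n^2}\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Run Algorithm~\ref{alg:main} with $\gamma=\alpha/2$. Lemma~\ref{lem:pair} applies, as $6\cdot10^6\cdot2^5\le2\cdot10^8$. By a union bound, \eqref{eq:pair} holds for all ordered pairs with probability at least $1-\delta$. On this event, both factors on the right of
\[
\widehat b_{ij}\widehat b_{ji}
=\left(\frac{\sigma_j}{\sigma_i}\,\widehat b_{ij}\right)
\left(\frac{\sigma_i}{\sigma_j}\,\widehat b_{ji}\right)
\]
differ from $\rho_{ij}=\rho_{ji}$ by less than $\alpha/2$. For a non-edge, both are smaller than $\alpha/2$ in absolute value. For an edge, both are larger than $\alpha/2$ in absolute value, and they have the same sign. So the product exceeds $\alpha^2/4$ exactly on the edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parameter}]
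Put $\eta=\varepsilon/5$ and run Algorithm~\ref{alg:main} with $\gamma=\alpha\eta$. As $6\cdot10^6\cdot5^5\le2\cdot10^{10}$, again \eqref{eq:pair} holds for all pairs with probability at least $1-\delta$. Since $\gamma\le\alpha/2$, the set $\widehat E$ is then correct, so the zero entries of $\Theta$ are found exactly. Also by \eqref{eq:pair}, the interval $[1-\eta,1+\eta]$ contains every $\widehat\sigma_{ik}/\sigma_i$, and it contains $\widehat b_{ij}/b_{ij}$ for every edge because $|\rho_{ij}|\ge\alpha$. Recall that $\Theta_{ii}=\sigma_i^{-2}$ and $\Theta_{ij}=-b_{ij}\sigma_i^{-2}$. Every nonzero entry, on or off the diagonal, therefore satisfies
\[
1-\varepsilon\le(1-\eta)^3\le\frac{\widehat\Theta_{ij}}{\Theta_{ij}}\le(1-\eta)^{-3}\le1+\varepsilon.
\]
The last inequality follows from convexity in $\varepsilon\in[0,1]$ and $(5/4)^3<2$.
\end{proof}

\subsection{A sharper dependence on the accuracy}

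The main theorems are now proved, and we close with a by-product. Windows had to be short only because cleanliness could not be observed. Once the neighborhoods are known it can be, which is the advantage that \cite{TD26} draws from its candidate neighborhoods.

\begin{corollary}\label{cor:accuracy}
For an absolute constant $C$, the conclusion of Theorem~\ref{thm:parameter} holds whenever
\[
T\ge C\,d^3\log(2n/\delta)\left(\frac1{\alpha^5}+\frac1{\alpha^2\varepsilon^2}\right).
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:structure}, the first half of the trajectory yields the graph with probability at least $1-\delta/2$. Condition on a first half for which it does. The second half is a Glauber trajectory from some starting point. Run Algorithm~\ref{alg:main} on it with $\gamma=\alpha\varepsilon/5$, but take $\tau=1/d$ and use only the windows that are both marked and clean. By Fact~\ref{fact:clocks}, a window is used for a given pair with a fixed conditional probability $p\ge e^{-3}/(24d^4)$. By Lemma~\ref{lem:window}, Lemma~\ref{lem:median} applies with $\lambda=\gamma/5$ and $M=\lfloor Td/2\rfloor$, so $Mp\lambda^2=\Omega(T\gamma^2/d^3)$. For large $C$, \eqref{eq:pair} then holds for all pairs with probability at least $1-\delta/2$, and we finish as in the proof of Theorem~\ref{thm:parameter}.
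\end{proof}

\end{document}
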